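# The difference estimator in a multivariate partially linear model with fixed design: an elementary approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the main theorem of Brown, Levine and Wang (2016), in corrected form. It concerns the difference-based estimator of the linear component of a partially linear model observed on an equispaced grid. Covariates and errors are iid, independent of each other, and have finite second moments. The functional component is Lipschitz of any positive order, and the difference order $\gamma$ is negligible relative to the side of the grid. If the autocorrelations $c_k$ of the difference sequence have a bounded absolute sum, the estimator is asymptotically normal with variance factor $1+2\sum_{k\ge1}c_k^2$. It is inefficient for a fixed sequence, and efficient if $\gamma\to\infty$ and $\sum_{k\ge1}c_k^2=O(1/\gamma)$. The original proof uses this last condition but the original statement omits it, and we show that the efficiency claim then fails. The only central limit theorem needed is Lindeberg's, for independent summands.

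**Key words and phrases:** Asymptotic efficiency, difference sequence, fixed design, Lindeberg condition, partially linear model.

## 1. Introduction

Partially linear models describe the effect of some predictors by a few coefficients and leave the effect of the others unspecified. Since the work of Robinson (1988) and Speckman (1988), it has been well known that under suitable conditions the coefficients can still be estimated at the parametric rate. Differencing is an especially direct way to do this. Contrasts of neighboring observations nearly cancel the unknown function, and ordinary least squares is applied to what is left.

We study the model

$$Y_i=a+X_i'\beta+f(U_i)+\varepsilon_i, \tag{1.1}$$

in which the $X_i\in\mathbb R^p$ are random and the $U_i$ form an equispaced grid of $n=(m+1)^q$ points in $[0,1]^q$. The vector $\beta$ is estimated from differences of order $\gamma=o(m)$.

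For $q=1$, Yatchew (1997) studied this estimator using the difference sequences of Hall, Kay and Titterington (1990). Wang, Brown and Cai (2011) obtained efficiency for sequences of growing order, and Zhou, Cheng, Dai and Tong (2018) considered how to select the sequence. The case $q>1$ is the main result, Theorem 2.1, of Brown, Levine and Wang (2016), henceforth BLW. Their proof treats the differenced errors as a dependent random field. It combines a law of large numbers from Guyon (1995), mixing bounds from Doukhan (1994), the central limit theorem of Bolthausen (1982) and a Taylor expansion of $f$.

Two other routes are available. One is a central limit theorem for finitely dependent arrays (Janson (2021)). Applied directly through moments of order $2+\delta$, it asks for $\gamma^{2+2/\delta}=o(n)$, which for small $\delta$ is stronger than $\gamma=o(m)$. The other is a central limit theorem for quadratic forms, which Cattaneo, Jansson and Newey (2018) use for series estimators under fourth moment assumptions.

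Our proof uses no limit theorem for dependent variables and no Taylor expansion. If $L$ is the differencing matrix and $x$ is a covariate, then

$$(Lx)'(L\varepsilon)=(L'Lx)'\varepsilon .$$

Given $x$, the right side is a weighted sum of the original independent errors. One truncation of the squared covariates controls the Gram matrix, the sum of squares of the weights and the largest weight. Lindeberg's theorem then applies, for fixed and growing $\gamma$ alike. Second moments suffice, and the errors need not have a density.

Reducing a regression estimator to a sum with negligible weights is a classical device; see Eicker (1963) and, for partially linear models, Speckman (1988). The split into a bias term and an error term, and the conditioning on the covariates, are as in Wang, Brown and Cai (2011) and BLW. What we add is a short verification of the conditions on the weights over the whole range $\gamma=o(m)$.

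The statement in BLW needs three corrections, listed in Remark 2.2. Two are slips. The third is a missing hypothesis, without which the efficiency claim is false. We prove every conclusion of the corrected theorem and give the counterexample. The other results of BLW, on the intercept, the functional component, random designs and testing, are not considered.

Section 2 states the theorem and compares it with the original. Section 3 shows which of several natural difference sequences are efficient. The proofs are in the Appendix.

## 2. Deterministic design

Fix $p,q\ge1$, and let $N=\{0,\dots,m\}^q$ and $n=(m+1)^q$. Multivariate indices are set in bold, and $\mathbf 1=(1,\dots,1)$. The observations are

$$Y_{\mathbf i}=a+X_{\mathbf i}'\beta+f(U_{\mathbf i})+\varepsilon_{\mathbf i},\qquad U_{\mathbf i}=\mathbf i/m,\quad \mathbf i\in N. \tag{2.1}$$

The $X_{\mathbf i}$ are independent copies of a random vector with finite nonsingular covariance matrix $\Sigma_X$. The errors are independent of the covariates and iid, with mean zero and variance $\sigma^2\in(0,\infty)$. Neither distribution depends on $n$.

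The function $f$ lies in the Lipschitz ball $\Lambda^\alpha(M)$ for some $\alpha>0$. That is, its partial derivatives of order at most $\lfloor\alpha\rfloor$ are bounded by $M$, and those of order $\lfloor\alpha\rfloor$ are Hölder with exponent $\alpha-\lfloor\alpha\rfloor$ and constant $M$. We use only the consequence

$$|f(u)-f(v)|\le \sqrt q\,M\|u-v\|^{\theta},\qquad \theta=\min(\alpha,1). \tag{2.2}$$

A difference sequence of order $\gamma\ge1$ consists of real numbers $d_0,\dots,d_\gamma$ with $\sum d_j=0$ and $\sum d_j^2=1$. Both the order and the sequence may depend on $n$. Put

$$c_k=\sum_{j=0}^{\gamma-k}d_jd_{j+k},\qquad \kappa=1+2\sum_{k=1}^{\gamma}|c_k|,\qquad \tau=1+2\sum_{k=1}^{\gamma}c_k^2 .$$

The example given in BLW is the *polynomial sequence* $d_j=(-1)^j\binom{\gamma}{j}\binom{2\gamma}{\gamma}^{-1/2}$.

Differences are taken along the diagonal direction. Let $R=\{0,\dots,m-\gamma\}^q$, and define the $|R|\times n$ matrix $L$ by

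$$(Ly)_{\mathbf i}=\sum_{j=0}^{\gamma}d_j\,y_{\mathbf i+j\mathbf 1},\qquad \mathbf i\in R .$$

With $\mathbb X$ the $n\times p$ matrix of covariates, the estimator is

$$\hat\beta=\operatorname*{argmin}_{b}\|LY-L\mathbb Xb\|^2 .$$

If the minimizer is not unique, the one of least norm is taken. As in BLW, $\hat\beta$ is called *asymptotically efficient* if $\sqrt n(\hat\beta-\beta)\xrightarrow{L}N(0,\sigma^2\Sigma_X^{-1})$. This is the limit for least squares when $f$ is known.

**Theorem 2.1.** *In the model above, let $\gamma=o(m)$ and suppose that either*

*(a) $\kappa$ is bounded, or*

*(b) $\{d_j\}$ is the polynomial sequence and $\alpha\ge1/4$.*

*Condition (a) holds for every fixed sequence, and also whenever $\sum_{k=1}^\gamma c_k^2=O(1/\gamma)$. Under either condition the following are true.*

1. *As $n\to\infty$,*
$$\sqrt{n/\tau}\,(\hat\beta-\beta)\xrightarrow{L}N(0,\sigma^2\Sigma_X^{-1}).$$
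*In particular, for a fixed sequence,*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{L}N\Big(0,\ \sigma^2\Sigma_X^{-1}\Big(1+2\sum_{k=1}^{\gamma}c_k^2\Big)\Big).$$

2. *We have $\tau\ge1+1/(2\gamma)$, and $\hat\beta$ is asymptotically efficient if and only if $\tau\to1$. Hence it is not efficient when $\gamma$ is bounded, and it is efficient when $\gamma\to\infty$ and $\sum_{k=1}^\gamma c_k^2=O(1/\gamma)$.*

**Remark 2.2.** Theorem 2.1 of BLW assumes $q>1$, $\alpha>q/2$, and errors with a moment of order $2+\delta$ and a density of bounded variation. It takes a sequence of order $\gamma\ge\lfloor\alpha\rfloor$ with $\sum_jd_jj^k=0$ for $k=1,\dots,\gamma$. It asserts asymptotic normality with variance factor $1+O(1/\gamma)$, and inefficiency for finite $\gamma$. It also asserts efficiency when $\gamma\to\infty$, $\gamma=o(m)$ and $\sum_j|d_j|j^l<\infty$ for some $l>q/2$. Three corrections are needed.

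(i) The equations $\sum_jd_jj^k=0$ for $k=0,\dots,\gamma$ form a nonsingular Vandermonde system, so no difference sequence satisfies them all. The polynomial sequence satisfies them for $k\le\gamma-1$, and the original proof uses them for $k\le\lfloor\alpha\rfloor$. We require only $k=0$.

(ii) The term $O(1/\gamma)$ is identified there as $2\sum_{k\ge1}c_k$, which always equals $-1$. It should be $2\sum_{k\ge1}c_k^2$, as it is in the original proof.

(iii) The original proof uses $\sum_{k\ge1}c_k^2=O(1/\gamma)$, the condition of Wang, Brown and Cai (2011). This does not follow from the other hypotheses once (i) is repaired. Theorem 3.5 shows that the condition on $\sum_j|d_j|j^l$ cannot take its place.

With these corrections, Theorem 2.1 contains the theorem of BLW. The moment of order $2+\delta$, the density, the restriction $\alpha>q/2$ and the condition on $\sum_j|d_j|j^l$ are all unnecessary.

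**Remark 2.3.** The covariates need not be identically distributed. It is enough that they be independent with a common mean and covariance matrix, and that the $\|X_{\mathbf i}\|^2$ be uniformly integrable. The proof is written so as to cover this case.

## 3. Choice of the difference sequence

The efficiency condition in Theorem 2.1 can be met together with any fixed number of vanishing moments. In particular, it is compatible with the $\lfloor\alpha\rfloor$ vanishing moments used in BLW.

**Lemma 3.4.** *Fix an integer $r\ge0$. For all large $\gamma$ there are difference sequences of order $\gamma$ such that $\sum_jd_jj^k=0$ for $k=0,\dots,r$ and $\sum_{k=1}^\gamma c_k^2=O(1/\gamma)$.*

For $r=0$ the construction gives $d_0=\sqrt{\gamma/(\gamma+1)}$ and $d_1=\dots=d_\gamma=-1/\sqrt{\gamma(\gamma+1)}$, the sequence of Wang, Brown and Cai (2011).

The condition $\sum_j|d_j|j^l<\infty$ can be read in two ways. If it is imposed for each $\gamma$ separately, every sequence satisfies it, including the polynomial one. Alternatively, the sum can be required to stay bounded as $\gamma$ grows. Neither reading gives efficiency.

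**Theorem 3.5.** *In the model of Section 2, let $\gamma\to\infty$ and $\gamma=o(m)$.*

1. *If $\{d_j\}$ is the polynomial sequence and $\alpha\ge1/4$, then*
$$\tau=\binom{4\gamma}{2\gamma}\binom{2\gamma}{\gamma}^{-2}\sim\sqrt{\pi\gamma/2}, \tag{3.1}$$
*and $\sqrt n\,\|\hat\beta-\beta\|\to\infty$ in probability.*

2. *If $\sup_n\sum_j|d_j|j^l<\infty$ for some $l>0$, then condition (a) holds but $\inf_n\tau>1$. Thus $\hat\beta$ is not asymptotically efficient.*

**Remark 3.6.** The bound $\tau\ge1+1/(2\gamma)$ and the formula (3.1) are known from variance estimation; see Hall, Kay and Titterington (1990) and Dette, Munk and Wagner (1998), respectively. For $\gamma=2,4,8,16$, formula (3.1) gives $\tau\approx1.94,\ 2.63,\ 3.63,\ 5.07$. If the simulations of BLW used the polynomial sequence, this would help explain why the errors in their Table 5.5 increase with $\gamma$.

## 4. Appendix

We use Lindeberg's theorem in the following form (Feller (1971), Section XV.6). Suppose that for each $n$ the variables $\xi_{n1},\dots,\xi_{nk_n}$ are independent and centered, with variances adding up to $\sigma^2$. If $\sum_j\mathbb E[\xi_{nj}^2;\,|\xi_{nj}|>h]\to0$ for every $h>0$, then the distribution function of $\sum_j\xi_{nj}$ converges to that of $N(0,\sigma^2)$. The convergence is uniform because the limit is continuous.

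Below, $C$ denotes constants that do not depend on $n$ or $\gamma$, and the norm of a matrix is its operator norm.

### Proof of Theorem 2.1

*Proof.* Since $L$ annihilates constants, we may assume $a=0$ and $\mathbb EX_{\mathbf i}=0$. Let $A=L'L$ and let $F$ be the vector of the values $f(U_{\mathbf i})$. Whenever $\mathbb X'A\mathbb X$ is invertible,

$$\hat\beta-\beta=(\mathbb X'A\mathbb X)^{-1}\,\mathbb X'A(\varepsilon+F). \tag{4.1}$$

*Step 1: the matrix $A$.* The symmetric matrix $LL'$ has entry $c_{|k|}$ in position $(\mathbf i,\mathbf i+k\mathbf 1)$ for $|k|\le\gamma$, and zeros elsewhere. Its absolute row sums are at most $\kappa$, so $\|L\|^2\le\kappa$. The squares in each row add up to at most $\tau$, with equality in the rows $\mathbf i\in\{\gamma,\dots,m-2\gamma\}^q$. There are $(m+1-3\gamma)^q\sim n$ such rows. Therefore

$$\operatorname{tr}A=\operatorname{tr}LL'=|R|\sim n,\qquad \operatorname{tr}A^2=\operatorname{tr}(LL')^2\sim n\tau. \tag{4.2}$$

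A column of $L$ contains each $d_j$ at most once, so its norm is at most $1$. Hence the columns of $A=L'L$ have norm at most $\sqrt\kappa$. By the Cauchy–Schwarz inequality, all entries of $A$ and of $A^2/\kappa$ lie in $[-1,1]$. Also, $A_{\mathbf{st}}=0$ unless $\mathbf t-\mathbf s=k\mathbf 1$ with $|k|\le\gamma$. So a row of $A$ has at most $2\gamma+1$ nonzero entries, and a row of $A^2$ has at most $4\gamma+1$.

*Step 2: the functional component.* Conditions (a) and (b) are used only through

$$\kappa=O(\tau),\qquad \|LF\|^2=o(n). \tag{4.3}$$

We check (4.3) under (a) now, and under (b) at the end of the proof. The first relation holds because $\tau\ge1$. For the second, cut $\{0,\dots,m-\gamma\}$ into at most $(m+1)/\gamma$ intervals of at most $\gamma$ integers. This divides $R$ into at most $n/\gamma^q$ boxes.

The rows of $L$ indexed by a box $Q$ involve only sites in $Q^*=Q+\{0,\dots,\gamma\}^q$, a box of side at most $2\gamma$. Fix $\mathbf s\in Q^*$, and let $g$ equal $F-F_{\mathbf s}$ on $Q^*$ and zero elsewhere. Then $LF=Lg$ on $Q$, so by (2.2)

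$$\sum_{\mathbf i\in Q}(LF)_{\mathbf i}^2\le\kappa\|g\|^2\le C\gamma^q(\gamma/m)^{2\theta}.$$

Summing over the boxes gives $\|LF\|^2\le Cn(\gamma/m)^{2\theta}=o(n)$.

*Step 3: the weights.* Fix $b\in\mathbb R^p$ with $b'\Sigma_Xb=1$, and put $x=\mathbb Xb$ and $w=Ax$. The $x_{\mathbf s}$ are independent with mean zero and variance one. For $K>0$ write

$$x_{\mathbf s}^2=u_{\mathbf s}+r_{\mathbf s},\qquad u_{\mathbf s}=\min(x_{\mathbf s}^2,K),\qquad \rho_K=\sup_{n,\mathbf s}\mathbb Er_{\mathbf s}.$$

Then $\rho_K\to0$ as $K\to\infty$. For $B=A$ or $B=A^2/\kappa$,

$$x'Bx-\operatorname{tr}B=\sum_{\mathbf s\ne\mathbf t}B_{\mathbf{st}}x_{\mathbf s}x_{\mathbf t}+\sum_{\mathbf s}B_{\mathbf{ss}}(u_{\mathbf s}-\mathbb Eu_{\mathbf s})+\sum_{\mathbf s}B_{\mathbf{ss}}(r_{\mathbf s}-\mathbb Er_{\mathbf s}).$$

The products $x_{\mathbf s}x_{\mathbf t}$, taken over unordered pairs of distinct sites, are orthonormal. Bounding the first two sums in mean square and the third in mean, we get from Step 1

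$$\mathbb E|x'Bx-\operatorname{tr}B|\le\sqrt{2n(4\gamma+1)}+K\sqrt n+2n\rho_K. \tag{4.4}$$

The Cauchy–Schwarz inequality gives $w_{\mathbf s}^2\le\kappa\sum_{\mathbf t:A_{\mathbf{st}}\ne0}x_{\mathbf t}^2\le\kappa\{(2\gamma+1)K+\sum_{\mathbf t\in N}r_{\mathbf t}\}$ for every $\mathbf s$. Hence

$$\kappa^{-1}\,\mathbb E\max_{\mathbf s}w_{\mathbf s}^2\le(2\gamma+1)K+n\rho_K. \tag{4.5}$$

Divide (4.4) and (4.5) by $n$, let $n\to\infty$, and then let $K\to\infty$. Since $\gamma=o(n)$, both left sides are $o(n)$. Using $\|w\|^2=x'A^2x$, (4.2) and $\kappa=O(\tau)$, we conclude that

$$\frac{x'Ax}{n}\xrightarrow{P}1,\qquad \frac{\|w\|^2}{n\tau}\xrightarrow{P}1,\qquad \eta_n:=\frac{\max_{\mathbf s}|w_{\mathbf s}|}{\|w\|}\xrightarrow{P}0. \tag{4.6}$$

Ratios with denominator $\|w\|$ are set equal to $1$ on the event $w=0$, whose probability tends to zero. The first limit holds for every normalized $b$, so polarization gives $n^{-1}\mathbb X'A\mathbb X\xrightarrow{P}\Sigma_X$.

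*Step 4: the limit law.* For a nonrandom unit vector $v$ of any finite length with $\max_j|v_j|\le\eta$, and independent copies $\varepsilon_j$ of the error,

$$\sum_j\mathbb E[v_j^2\varepsilon_j^2;\,|v_j\varepsilon_j|>h]\le\mathbb E[\varepsilon_1^2;\,|\varepsilon_1|>h/\eta].$$

The right side tends to zero with $\eta$. Let $\Delta(\eta)$ be the supremum, over all such $v$, of the uniform distance between the distribution functions of $\sum_jv_j\varepsilon_j$ and $N(0,\sigma^2)$. Lindeberg's theorem applies to every sequence of such vectors with $\eta\to0$, so $\Delta(\eta)\to0$.

Now condition on the covariates. The corresponding distance for $w'\varepsilon/\|w\|$ is at most $\Delta(\eta)+P(\eta_n>\eta)$ for each $\eta\in(0,1)$. By (4.6) it tends to zero, and

$$(n\tau)^{-1/2}\,x'A\varepsilon\xrightarrow{L}N(0,\sigma^2).$$

The contribution of $F$ is negligible, because (4.3) gives

$$\mathbb E(x'AF)^2=\|AF\|^2\le\kappa\|LF\|^2=o(n\tau).$$

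The Cramér–Wold device now yields $(n\tau)^{-1/2}\mathbb X'A(\varepsilon+F)\xrightarrow{L}N(0,\sigma^2\Sigma_X)$. Part 1 follows from (4.1) and Slutsky's lemma.

*Step 5: efficiency.* Since $1+2\sum_{k\ge1}c_k=(\sum_jd_j)^2=0$, the Cauchy–Schwarz inequality gives

$$1=\Big|2\sum_{k=1}^{\gamma}c_k\Big|\le\kappa-1\le\sqrt{2\gamma(\tau-1)}. \tag{4.7}$$

This proves $\tau\ge1+1/(2\gamma)$. It also shows that $\sum_{k\ge1}c_k^2=O(1/\gamma)$ implies (a).

If $\tau\to1$, part 1 gives efficiency. Otherwise $\tau\to\tau^*\in(1,\infty]$ along a subsequence. Along it, $\sqrt n(\hat\beta-\beta)$ either converges to $N(0,\tau^*\sigma^2\Sigma_X^{-1})$ or is not tight, so efficiency fails. This completes the proof under (a).

*The polynomial sequence.* It remains to check (4.3) under (b). Vandermonde's identity gives $c_k=(-1)^k\binom{2\gamma}{\gamma+k}\binom{2\gamma}{\gamma}^{-1}$. Summing, and applying Stirling's formula as $\gamma\to\infty$, we get

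$$\kappa=4^\gamma\binom{2\gamma}{\gamma}^{-1}\sim\sqrt{\pi\gamma},\qquad \tau=\binom{4\gamma}{2\gamma}\binom{2\gamma}{\gamma}^{-2}\sim\sqrt{\pi\gamma/2}. \tag{4.8}$$

Thus $\kappa/\tau$ and $\kappa/\sqrt\gamma$ are bounded over all $\gamma\ge1$. By Pascal's rule,

$$(LF)_{\mathbf i}=\binom{2\gamma}{\gamma}^{-1/2}\sum_{j=0}^{\gamma-1}(-1)^j\binom{\gamma-1}{j}\big(F_{\mathbf i+j\mathbf 1}-F_{\mathbf i+(j+1)\mathbf 1}\big).$$

Since $\theta\ge1/4$, (2.2) gives $(LF)_{\mathbf i}^2\le C\kappa m^{-2\theta}\le C\sqrt{\gamma/m}$. Hence $\|LF\|^2=o(n)$. $\square$

### Proof of Lemma 3.4

*Proof.* Let $P$ be the orthogonal projection of $\mathbb R^{\gamma+1}$ onto the polynomials of degree at most $r$ evaluated at $0,\dots,\gamma$. With $\phi(t)=(1,t,\dots,t^r)'$ and $\gamma>r$,

$$P_{jk}=\frac{\phi(j/\gamma)'H_\gamma^{-1}\phi(k/\gamma)}{\gamma+1},\qquad H_\gamma=\frac1{\gamma+1}\sum_{j=0}^{\gamma}\phi(j/\gamma)\phi(j/\gamma)'.$$

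The matrices $H_\gamma$ converge to the positive definite matrix $\int_0^1\phi(t)\phi(t)'\,dt$. Hence $|P_{jk}|\le C/\gamma$ for large $\gamma$.

Let $e_0=(1,0,\dots,0)'$ and $d=(1-P_{00})^{-1/2}(I-P)e_0$. This is a unit vector orthogonal to all polynomials of degree at most $r$, and $|d_j|\le C/\gamma$ for $j\ge1$. For $k\ge1$ it follows that

$$|c_k|\le\max_{j\ge1}|d_j|\sum_{j=0}^\gamma|d_j|\le C/\gamma .$$

Therefore $\sum_{k=1}^\gamma c_k^2=O(1/\gamma)$. $\square$

### Proof of Theorem 3.5

*Proof.* Formula (3.1) is contained in (4.8). By Theorem 2.1 under (b), $\sqrt{n/\tau}(\hat\beta-\beta)$ has a nondegenerate normal limit. Since $\tau\to\infty$, part 1 follows.

For part 2, let $G=\sup_n\sum_j|d_j|j^l$. Then $\sum_j|d_j|\le1+G$, so $\kappa\le(\sum_j|d_j|)^2\le(1+G)^2$ and (a) holds. Set $c_k=0$ for $k>\gamma$. For every integer $K\ge1$,

$$\sum_{k>K}|c_k|\le\sum_{j\ge0}|d_j|\sum_{j>K}|d_j|\le(1+G)\,G\,K^{-l}.$$

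Choose $K$, not depending on $n$, so that the right side is at most $1/4$. Since $\sum_{k\ge1}c_k=-1/2$, we have $|\sum_{k=1}^Kc_k|\ge1/4$. The Cauchy–Schwarz inequality then gives $\tau\ge1+1/(8K)$ for all $n$. By part 2 of Theorem 2.1, $\hat\beta$ is not asymptotically efficient. $\square$
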